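# Self-Supervised Learning Isolates Content from Dependent Style at a Sharp Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder that aligns augmented views exactly is known to discard style, however the latent variables depend on each other, provided that their density is positive. We ask what this dependence costs when the density may vanish or the alignment is imperfect. The answer is governed by the total correlation $T$ of the style variables given content. Without positivity, an exactly aligned encoder retains at most $(\rho-1)T$ nats of style, where $\rho$ is a fractional cover number of the sets of variables that change together. This is attained for every family of sets. Now suppose that each style variable is erased with probability $p$ and that the alignment loss is at most $\varepsilon$. Then the largest variance that style can contribute to a bounded representation is $(\kappa(p)T+o(1))/\log(1/\varepsilon)$. We determine $\kappa(p)$ for every $p$; it equals $\log(1/p)$ for $p\ge1/2$. The upper bounds require no smoothness or spectral gap. The logarithmic bound is uniform in the number of latents and extends to Gaussian perturbations. Pairing two augmented views improves neither sharp constant.

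## 1 Introduction

Self-supervised learning (SSL) trains an encoder to give similar outputs on an observation and on an augmented copy. Von Kügelgen et al. [1] model this with two blocks of latent variables. Augmentation preserves the *content* and changes a random subset of the *style* variables. They prove that a perfectly aligned smooth encoder cannot depend on style, and they do not need the latents to be independent.

Dependence should nevertheless matter. If many style variables reflect one hidden condition, such as the time of day, then changing some of them leaves that condition readable from the others. Dependent style thus acts as an error-correcting code against augmentation. A positive latent density prevents error-free decoding, but the error can be arbitrarily small. This suggests the question we answer: *how much style can a given amount of dependence protect from augmentation?*

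**Related work.** Extensions of [1] to several modalities, partial views and individual style variables [2–4] concern exact optima. Guarantees at positive loss usually assume expansion or a spectral gap of the augmentation graph [5]. Bounded total correlation gives no gap that is uniform in dimension.

Two recent papers come closest. Gilligan-Lee et al. [6] use the alignment loss to bound how differently a factor is encoded in views that keep it and in views that change it. What a changed view still reveals through dependent factors remains a free term in their bound. Cai and Shi [7] show that masked prediction can be exponentially insensitive to the weights of well-separated modes. Their recovery bounds assume residual uncertainty about the mode, or scale with the probability of masking every variable. We derive such uncertainty from the amount of dependence alone, with the optimal constant.

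Our coupling adapts the sequential method of Marton, Dembo and Talagrand [8–10]. The resulting overlap inequality is related to reverse hypercontractivity [11], which concerns noise that preserves a product measure; our augmentations need not preserve one. We also use Shearer's inequality [12] and Reed–Solomon codes, whose extremal role for other measures of dependence appears in [13].

**Structure and contributions.** After recalling the model (§2), we define leakage and dependence (§3), state the results (§4), apply them (§5) and discuss their scope (§6). We prove:

- a sharp bound on the style retained under exact alignment, and a necessary and sufficient condition for dropping positivity of the density (Thm. 4.1);
- a dimension-free bound at positive alignment loss (Thm. 4.2);
- the exact worst-case rate and constant, attained within the assumptions of [1] (Thm. 4.3).

## 2 Preliminaries and background

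**The content–style model.** Following [1], an observation is $x=f(c,s)$, where $f$ is a diffeomorphism and $(c,s)$ has a density. Content has dimension $n_c$. Style takes values in a product $\mathcal S$ of $n$ open intervals. An augmentation draws a set $A\subseteq[n]$ independently of $(c,s)$, redraws $s_A$ from a conditional density given $s_A$, and leaves everything else fixed. This gives $\tilde x=f(c,\tilde s)$. Let $\mathcal A$ be the family of sets drawn with positive probability. We always assume that it covers $[n]$.

For $g$ with values in $(0,1)^{n_c}$, the objective of [1] is

$$\mathcal L(g)=\mathbb E\|g(x)-g(\tilde x)\|^2-H(g(x))\ \ge 0,\tag{1}$$

where $H$ is differential entropy. Call a model *regular* if its latent density and its augmentation densities are smooth and positive. Regular models satisfy conditions (i)–(iii) of [1].

Block-identifiability asks that $g(x)$ contain only content, and all of it. We study the first requirement. The second can fail even at exact optima of such objectives [14, App. D.2].

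**Notation.** Logarithms are natural, $0<p<1$ and $q=1-p$. We write $D$ for relative entropy, $d(\cdot\|\cdot)$ for its Bernoulli version, and $H$ also for discrete entropy. Put $\Phi(t)=t\log t-t+1$.

## 3 Problem formulation

Let $g,g'$ be measurable encoders with values in $[0,1]^m$, for any $m$. Their alignment loss per coordinate is

$$\varepsilon(g,g')=\tfrac1m\,\mathbb E\|g(x)-g'(\tilde x)\|^2 .$$

The usual case is $g'=g$.

**Definition 3.1 (Leakage).** The style retained by $g$ is measured by the conditional mutual information $I(g(x);s\mid c)$, or by the variance that content leaves unexplained:

$$v(g)=\tfrac1m\,\mathbb E\big\|g(x)-\mathbb E[g(x)\mid c]\big\|^2 .$$

Both vanish exactly when $g(x)$ is almost surely a function of $c$.

**Definition 3.2 (Dependence).** Let $P_c$ be the law of $s$ given $c$, and let $Q_c$ be the product of its marginals. Put $T_c=D(P_c\|Q_c)$. The *conditional total correlation* is $T=\mathbb E\,T_c$.

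Content may influence every style variable arbitrarily strongly while $T=0$. Only the dependence that remains among the style variables is counted.

Each result uses one of the following assumptions.

**Assumption 3.3 (Unrestricted changes).** For each $A\in\mathcal A$, the conditional density of $\tilde s_A$ given $s_A$ is everywhere positive.

**Assumption 3.4 (Erasure at rate $p$).** Given $(c,s)$, the style $\tilde s$ can be generated in two stages. First, each $s_i$ is independently replaced by a blank with probability $p$. Then a random map, which may depend on $c$, is applied to the result.

This holds if each variable is selected independently with probability $p$ and redrawn regardless of its old value. It also covers soft changes. If the selected variables are redrawn independently from densities $k_i(\cdot\mid s_i)\ge\eta\nu_i$, with $\nu_i$ a fixed density, it holds at rate $\eta p$.

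**Assumption 3.5 (Gaussian changes).** Each variable is selected independently with probability $p$, and $\tilde s_A\sim\mathcal N(s_A,\Sigma_A)$ with $\Sigma_A\succeq\sigma^2I$. In this case we define $T_c$ and $T$ using any measurable family $Q_c$ of product Gaussians with variances at most $\sigma_0^2$.

If each $s_i$ given $c$ is Gaussian with variance at most $\sigma_0^2$, one can take the $Q_c$ of Defn. 3.2. The joint law need not be Gaussian.

## 4 Theory: the price of dependent style

Complete proofs are in Appendix A.

### 4.1 Exact alignment

Let $\mathcal U=\{A\cup A':A,A'\in\mathcal A\}$. Its fractional cover number is

$$\rho=\min\Big\{\sum_{U\in\mathcal U}\lambda_U:\ \lambda_U\ge0,\ \ \sum_{U\ni i}\lambda_U\ge1\text{ for all }i\Big\}.$$

We have $\rho\ge1$, with equality exactly when two members of $\mathcal A$, possibly equal, cover $[n]$.

**Theorem 4.1 (Leakage under exact alignment).** *Let Assumption 3.3 hold, and allow any latent density.*

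*(a) If $\rho=1$ and $\varepsilon(g,g')=0$, then $g(x)$ is almost surely a function of $c$.*

*(b) If $\rho>1$ and $\varepsilon(g,g')=0$, then*

$$I(g(x);s\mid c)\le(\rho-1)\,T.\tag{2}$$

*(c) For every augmentation with $\rho>1$, there are a smooth latent density with $0<T<\infty$ and a smooth $g$ with $\mathcal L(g)=0$ that attain equality in (2).*

**Proof sketch.** Two styles that agree outside $A\cup A'$ can produce the same augmented view. The representation is therefore determined by content and the variables outside any one member of $\mathcal U$. Shearer's inequality converts this redundancy into total correlation. For equality, we distribute a Reed–Solomon codeword among the variables according to the dual linear program.

**Discussion.** In [1] it suffices that the sets in $\mathcal A$ jointly cover the style variables. To remove style for every density, two of them must already do so. If augmentations change $k\le n/2$ variables chosen uniformly, the sharp factor in (2) is $n/(2k)-1$.

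### 4.2 Approximate alignment

Under Assumption 3.4, all variables are erased with probability $p^n$, so $\varepsilon\ge p^nv$. This becomes useless as $n$ grows. The next bound does not involve $n$.

**Theorem 4.2 (Dimension-free stability).** *Put $K=q/p$ under Assumption 3.4, and $K=(q+\sigma_0^2/\sigma^2)/p$ under Assumption 3.5. For all encoders with $v=v(g)>0$ and $\varepsilon(g,g')\le\varepsilon$,*

$$2\sqrt\varepsilon\ \ge\ v^{1+K}\exp\{-K(2+T/v)\}.\tag{3}$$

*In particular, for $0<\varepsilon<1/4$,*

$$v\le\frac{2K(T+1)+1}{\log(1/(4\varepsilon))}.\tag{4}$$

**Proof sketch.** Fix the content and threshold one coordinate of $g$. This splits $P_c$ into two laws whose divergences from $Q_c$ are controlled by $T_c$. We couple these laws one variable at a time, and bias the erasures so that all disagreements are hidden. The cost of the bias is proportional to the two divergences. Hence no encoder can tell the two augmented laws apart too reliably.

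The logarithm in (4) cannot be improved. To state the exact constant, define

$$\psi(t)=\min_{0\le r\le t}\max\big\{d(r\|q),\ t\,d(r/t\,\|\,q)\big\},\qquad \kappa(p)=\sup_{0<t<1}\frac{\psi(t)}{\Phi(t)}.\tag{5}$$

**Theorem 4.3 (Exact worst-case leakage).** *Fix $p$, $m$ and $T_0>0$. Let $\Omega(\varepsilon)$ be the supremum of $v(g)$ over all dimensions, all models satisfying Assumption 3.4 with $T\le T_0$, and all encoders with $\varepsilon(g,g')\le\varepsilon$. Then*

$$\Omega(\varepsilon)=\frac{\kappa(p)\,T_0+o(1)}{\log(1/\varepsilon)}\qquad(\varepsilon\to0).\tag{6}$$

*The same holds if the supremum is restricted to regular models with $n_c=m$ and smooth encoders with $\mathcal L(g)\le m\varepsilon$. Moreover,*

$$\max\Big\{\log\frac1p,\ \frac q{4p}\Big\}\le\kappa(p)\le\frac qp,\qquad\text{and}\qquad\kappa(p)=\log\frac1p\quad\text{for }p\ge\tfrac12 .\tag{7}$$

**Proof sketch.** For the upper bound, we share the cost of the coupling optimally between the two laws. This leads to (5). For the lower bound, we construct two modes of style that differ in how many variables take an unusual value.

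**Intuition.** Suppose that about $N$ out of many style variables normally carry a mark, while in a rare mode none does. Giving this mode probability $T/N$ costs total correlation about $T$. An encoder that reports whether it sees any mark has variance about $T/N$. It errs only when all marks are erased, which has probability at most about $p^N$.

**Discussion.** For $p\ge1/2$, this example is asymptotically the worst one. To guarantee a small leakage $v$, the loss must be as small as

$$\varepsilon=p^{(1+o(1))\,T/v}.$$

Thus $T/v$ takes the place of $n$ in the elementary bound. To come within a fixed fraction of the constant in (6), our examples need only $O(\log(1/\varepsilon))$ style variables.

### 4.3 Two augmented views

**Corollary 4.4.** *Suppose that alignment is measured between two independent augmentations $\tilde x,\tilde x'$ of $x$, and that leakage is measured on $g(\tilde x)$. Then (2) and (6) hold with the same sharp constants.*

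**Discussion.** It is suggested in [1, §6] that two augmentations help because the views differ on $A\cup A'$. When independent style variables are redrawn from their marginals, this is correct: $p$ is replaced by $1-q^2$. Under worst-case dependence there is no such gain. A feature that can be decoded from each view separately survives, however little the two views share.

## 5 Examples

**The simulation of [1].** There $s\mid c\sim\mathcal N(a+Bc,\Sigma_s)$, and the selected variables receive Gaussian noise. Thm. 4.2 applies with

$$T=-\tfrac12\log\det\operatorname{Corr}(\Sigma_s),\qquad\sigma_0^2=\max_i(\Sigma_s)_{ii}.$$

The bound does not involve the causal matrix $B$, the law of content or the mixing network.

**Truncated Gaussian changes.** The latent transformations of *Causal3DIdent* [1] use unit-variance Gaussians truncated to $[-1,1]$. These densities are at least $e^{-2}/2$. Before rounding to a rendered image, they therefore satisfy Assumption 3.4 at rate $e^{-2}$.

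**A hidden common cause.** The logarithmic rate is also necessary for Gaussian changes. Take $\Sigma_A=\sigma^2I$ and $s=\sigma_0(W\mathbf 1+\xi)$, where $\xi$ is standard Gaussian and $W$ is an independent Bernoulli variable with mean $2T_0/n$. Convexity gives $T\le T_0$ for $Q_c=\mathcal N(0,\sigma_0^2I)$. Let $g$ be a smooth step function of the average of the $s_i$, equal to $0$ below $\sigma_0/3$ and to $1$ above $2\sigma_0/3$. By sub-Gaussian tail bounds, $g(x)=g(\tilde x)=W$ outside an event whose probability is exponentially small in $n$. So the alignment loss is exponentially small, while $v\sim2T_0/n$.

## 6 Discussion

**Scope.** These are population results, and we report no experiments. Our assumptions on the augmentation cover the latent augmentations used in [1], but not every local kernel that its theory allows. The bounds are sharp for a given $T$, and a particular model may behave much better. For instance, weak short-range dependence can make $T$ proportional to $n$ without protecting any feature.

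**Conclusion.** Dependence of style on content does not enter our bounds on leakage. Dependence among style variables does, and its worst-case effect can be computed exactly. A fixed amount of it is enough to make leakage decay only logarithmically in the alignment loss.

## Appendix A: Proofs

When $c$ is fixed, we regard $g$ and $g'$ as functions of style.

### A.1 Proof of Theorem 4.1

**Step 1: redundancy.** Fix $c$ outside a null set. By zero alignment loss and Assumption 3.3, for every $A\in\mathcal A$,

$$g'(u,s_{A^c})=g(s)\quad\text{for $P_c$-a.e. $s$ and Lebesgue-a.e. }u\in\mathcal S_A.\tag{8}$$

Take $A,A'\in\mathcal A$ and put $V=(A\cup A')^c$. Draw $s,s'\sim P_c$ with $s_V=s'_V$, conditionally independent given this common value. Let $y$ agree with $s$ outside $A$ and with $s'$ outside $A'$. Draw its coordinates in $A\cap A'$ independently from any density.

Given $s$, the vector $y_A$ has a density, so (8) gives $g'(y)=g(s)$ almost surely. Likewise $g'(y)=g(s')$. Two conditionally independent copies of $g(s)$ therefore coincide, so $g(s)$ is almost surely a function of $s_V$. If $\rho=1$, we can take $V=\varnothing$. This proves (a).

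**Step 2: the cost of redundancy.** Assume $T_c<\infty$ and write $Q=Q_c$. For any law $R$, the chain rule and convexity give

$$D(R_V\|Q_V)\le\sum_{i\in V}\mathbb E_R\,D\big(R(s_i\mid s_{<i})\,\|\,Q_i\big),$$

with equality for $V=[n]$. Let $\lambda$ be an optimal fractional cover. For each $i$, the sets $U$ that omit $i$ have total weight at most $\rho-1$. We obtain Shearer's inequality in the form

$$\sum_U\lambda_U\,D(R_{U^c}\|Q_{U^c})\le(\rho-1)\,D(R\|Q).$$

Let $W$ be a finite-valued function of $g(s)$. Apply this inequality to $R=P_c(\cdot\mid W)$ and average over $W$. The divergence on the right averages to $H(W)+T_c$. Each divergence on the left averages to at least $I(W;s_{U^c})$, which equals $H(W)$ by Step 1. Hence

$$\rho H(W)\le(\rho-1)(H(W)+T_c),$$

that is, $H(W)\le(\rho-1)T_c$. Taking the supremum over $W$ and averaging over $c$ proves (b).

**Step 3: equality.** By linear programming duality, there are integers $N\ge1$ and $n_i\ge0$ with

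$$\sum_i n_i=\rho N,\qquad\sum_{i\in U}n_i\le N\quad\text{for all }U\in\mathcal U.$$

Choose a prime $F\ge\rho N$. Evaluate the polynomials of degree less than $(\rho-1)N$ at $\rho N$ points of the field with $F$ elements. This gives $L=F^{(\rho-1)N}$ codewords, any two of which differ in more than $N$ positions.

Assign a block of $n_i$ positions to variable $i$. Represent the possible values of this block by disjoint compact intervals in $\mathcal S_i$, each carrying a smooth density. Draw a uniform codeword index $W\in\{0,\dots,L-1\}$, and then draw the $s_i$ independently from the indicated densities. Let $c$ be independent and uniform on $(0,1)^{n_c}$, and let $f$ be the identity. Then

$$T=\sum_iH(\text{block }i)-\log L\le N\log F=\frac{\log L}{\rho-1}.$$

Let $X_w$ be the set of styles that, for some $A\in\mathcal A$, lie in the intervals of codeword $w$ at all coordinates outside $A$. These sets are closed. They are disjoint, since a common point would make two codewords agree outside the at most $N$ positions of some $A\cup A'$. Choose a smooth $\omega:\mathcal S\to[0,L-1]$ equal to $w$ on $X_w$, and set

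$$g(c,s)=\big((c_1+\omega(s))/L,\ c_2,\dots,c_{n_c}\big).$$

Almost surely $\omega(s)=\omega(\tilde s)=W$. Thus $g$ is exactly aligned and uniformly distributed, so $\mathcal L(g)=0$. Finally, $I(g(x);s\mid c)=\log L\ge(\rho-1)T$. Part (b) forces equality, and hence $T>0$. ∎

### A.2 Scalar inequalities

The minimiser $r(t)$ in (5) lies in $[qt,\min(q,t)]$. On this interval the first term decreases in $r$, and the second increases from zero. Consequently,

$$\text{either both terms equal }\psi(t),\quad\text{or}\quad r(t)=t\ \text{ and }\ \psi(t)=d(t\|q).\tag{9}$$

We extend by continuity, with $r(0)=0$, $\psi(0)=\log(1/p)$, $r(1)=q$ and $\psi(1)=0$. Then $\psi\le\kappa(p)\Phi$ on $[0,1]$.

**Proof of (7).** The functions $d(qt\|q)$ and $\Phi(t)$ vanish with their first derivatives at $t=1$. Their second derivatives are $q/(t(1-qt))$ and $1/t$. Hence

$$d(qt\|q)\le(q/p)\,\Phi(t)\qquad(0\le t\le1).\tag{10}$$

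Choosing $r=qt$ gives $\kappa\le q/p$. Letting $t\to0$ gives $\kappa\ge\log(1/p)$. As $t\to1$, considering $r\le q\sqrt t$ and $r\ge q\sqrt t$ separately gives $\psi(t)\ge(1+o(1))\,q(1-t)^2/(8p)$. Since $\Phi(t)\sim(1-t)^2/2$, we get $\kappa\ge q/(4p)$.

Now let $p\ge1/2$. Put $Z=p+qt$ and $r=qt/Z\le t$. The function $\log(1/p)\Phi(t)-d(r\|q)$ vanishes at $t=0$ and $t=1$, and its derivative is

$$\big(\log(1/p)-pq/Z^2\big)\log t .$$

The first factor is increasing, so the derivative can change sign only from positive to negative. The function is therefore nonnegative.

For the other term in (5), use $d(a\|q)\le(a-q)^2/(pq)$, then $Z^2\ge4pqt$, and then $\Phi(t)\ge(1-t)^2/2$ and $q\le2p^2$:

$$t\,d(q/Z\,\|\,q)\le\frac{tq^3(1-t)^2}{pZ^2}\le\frac{q^2(1-t)^2}{4p^2}\le q\,\Phi(t)\le\log(1/p)\,\Phi(t).$$

Thus $\kappa\le\log(1/p)$. ∎

**Lemma A.1.** *Let $a,b\ge0$, $M=\max(a,b)>0$, $t=\min(a,b)/M$ and $0<w<1$. Then*

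$$M\Phi(t)\le\frac{\Phi(a)}w+\frac{\Phi(b)}{1-w}.$$

*Proof.* By symmetry, assume $a=M$. The function $G(z)=a\Phi(z/a)$ differs from $\Phi$ by an affine function. Also,

$$G(a-u)/u^2=\int_0^1\frac{1-\xi}{a-\xi u}\,d\xi$$

is increasing in $u$. For $z=(1-w)a+wb$, this gives $G(z)\le w^2G(b)$. Since $\Phi(z)\ge0$,

$$(1-w)\Phi(a)+w\Phi(b)\ge wG(b)-G(z)\ge w(1-w)G(b).$$

Divide by $w(1-w)$. ∎

### A.3 An overlap inequality

Consider a channel that acts independently on each coordinate and outputs $y_i=s_i$ with probability $q$. Otherwise it outputs a blank $*$ in the erasure case, or the pair $(*,s_i+\sigma\xi_i)$ with $\xi_i$ standard normal in the Gaussian case. Under Assumption 3.4 or 3.5, respectively, $\tilde s$ can be generated from $(c,y)$.

For input laws $P,P'$, define the *overlap*

$$O(P,P')=\inf_{0\le\varphi\le1}\big\{\mathbb E_P\,\varphi(y)+\mathbb E_{P'}[1-\varphi(y)]\big\}.$$

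**Lemma A.2.** *Let $Q$ be a product law. In the Gaussian case, let its factors be Gaussian with variances at most $\sigma_0^2$. For $0<w<1$, put*

$$\beta=\frac{D(P\|Q)}w+\frac{D(P'\|Q)}{1-w}.$$

*(a) In both cases, $O(P,P')\ge\frac12e^{-K\beta}$, with $K$ as in Thm. 4.2.*

*(b) In the erasure case, $O(P,P')\ge\exp\{-\kappa(p)\beta-C\sqrt\beta\}$, where $C$ depends only on $p$.*

*Proof.* Assume $\beta<\infty$. Steps 1–3 treat erasures.

**Step 1: a coupling with a common output.** Fix a measurable function $r_0$ on $[0,1]$ with $0\le r_0(t)\le t$. We generate $(s_i,s_i',y_i)$ in order.

Given the past, let $a$ and $b$ be the densities of $P(s_i\mid s_{<i})$ and $P'(s'_i\mid s'_{<i})$ with respect to $Q_i$. Define $M$ and $t$ pointwise as in Lemma A.1. Put $\bar r=Mr_0(t)$, with $\bar r=0$ where $M=0$, so that $\bar r\le\min(a,b)$. Let $\pi=1-\int\bar r\,dQ_i$.

- With probability $1-\pi$, *keep* the coordinate: draw $s_i=s'_i=y_i$ from $\bar r\,dQ_i/(1-\pi)$.
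- With probability $\pi$, *erase* it: set $y_i=*$, and draw $s_i\sim\alpha=(a-\bar r)\,dQ_i/\pi$ and $s_i'\sim\alpha'=(b-\bar r)\,dQ_i/\pi$ by the quantile coupling.

Given the whole past, $s_i$ has density $a$, which depends only on $s_{<i}$. Hence $s\sim P$, and likewise $s'\sim P'$.

Given also $s_i$, the coordinate is kept with probability $\theta_i=\bar r(s_i)/a(s_i)$. Set $\ell_i=\log(\theta_i/q)$ if it is kept, and $\ell_i=\log((1-\theta_i)/p)$ otherwise. Define $\ell'_i$ in the same way from $b$ and $s_i'$. Put $\ell=\sum_i\ell_i$ and $\ell'=\sum_i\ell_i'$.

Weighting the conditional law of $(s_i,y_i)$ by $e^{-\ell_i}$ gives mass at most $qa\,dQ_i$ to keeping and at most $pa\,dQ_i$ to erasing. These bounds are the conditional probabilities under $P$ and the true channel. Backward induction on $i$ gives, for every $\varphi\ge0$,

$$\mathbb E[e^{-\ell}\varphi(y)]\le\mathbb E_P\,\varphi(y),\qquad\mathbb E[e^{-\ell'}\varphi(y)]\le\mathbb E_{P'}\varphi(y).\tag{11}$$

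In particular,

$$O(P,P')\ge\mathbb E\,e^{-\max(\ell,\ell')}.\tag{12}$$

The conditional means of $\ell_i$ and $\ell_i'$ given the past are

$$\mu_i=\int a\,d(\bar r/a\,\|\,q)\,dQ_i,\qquad\mu_i'=\int b\,d(\bar r/b\,\|\,q)\,dQ_i.$$

At each point, the two integrands are $M\,d(r_0(t)\|q)$ and $Mt\,d(r_0(t)/t\,\|\,q)$, in some order. Put

$$\beta_i=\frac{D(aQ_i\|Q_i)}w+\frac{D(bQ_i\|Q_i)}{1-w}.$$

Lemma A.1 and the chain rule give

$$\int M\Phi(t)\,dQ_i\le\beta_i,\qquad\mathbb E\sum_i\beta_i=\beta.\tag{13}$$

**Step 2: part (a).** Take $r_0(t)=qt$. The second integrand vanishes, so (10) and (13) give $\mu_i+\mu_i'\le(q/p)\beta_i$. Thus $\mathbb E(\ell+\ell')\le K\beta$.

We finish with Le Cam's argument. By (11), $\mathbb E\,e^{-\min(\ell,\ell')}\le2$. Then (12), Cauchy–Schwarz and Jensen's inequality give

$$2\,O(P,P')\ge\big(\mathbb E\,e^{-(\ell+\ell')/2}\big)^2\ge e^{-\mathbb E(\ell+\ell')}\ge e^{-K\beta}.\tag{14}$$

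**Step 3: part (b).** Take $r_0(t)=r(t)$. By (5) and (13), both $\mu_i$ and $\mu_i'$ are at most $\kappa\beta_i$. There is a constant $C'$, depending only on $p$, such that

$$\theta\log^2\frac\theta q+(1-\theta)\log^2\frac{1-\theta}p\le C'\,d(\theta\|q)\qquad(0\le\theta\le1).$$

Indeed, the quotient of the left side by $d(\theta\|q)$ is continuous away from $\theta=q$ and tends to $2$ there.

The martingale sums $\sum_i(\ell_i-\mu_i)$ and $\sum_i(\ell'_i-\mu'_i)$ therefore have second moments at most $C'\kappa\beta$. Consequently,

$$\mathbb E\max(\ell,\ell')\le\kappa\beta+2\sqrt{C'\kappa\beta}.$$

Apply Jensen's inequality to (12).

**Step 4: Gaussian changes.** Use $r_0(t)=qt$. At an erased coordinate, attach to the blank a value drawn from $\mathcal N((s_i+s_i')/2,\sigma^2)$. Add to $\ell_i$ the log-likelihood ratio of this law against $\mathcal N(s_i,\sigma^2)$, evaluated at that value. Modify $\ell_i'$ in the same way using $s_i'$. Then (11) and (12) remain valid. The conditional mean of $\ell_i+\ell_i'$ increases by

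$$\pi\,W_2^2(\alpha,\alpha')/(4\sigma^2),$$

where $W_2$ is the quadratic Wasserstein distance.

Talagrand's inequality [10] states that $W_2^2(\alpha,Q_i)\le2\sigma_0^2D(\alpha\|Q_i)$ when $Q_i$ is Gaussian with variance at most $\sigma_0^2$. By the triangle inequality, the increase is at most

$$(\sigma_0^2/\sigma^2)\,\pi\,\big(D(\alpha\|Q_i)+D(\alpha'\|Q_i)\big).$$

Compare the joint law of $s_i$ and the keep indicator with $Q_i\otimes\mathrm{Bernoulli}(q)$. Applying the chain rule in both orders gives

$$\pi D(\alpha\|Q_i)\le D(aQ_i\|Q_i)+\mu_i,$$

and similarly for $\alpha'$. The increase is thus at most $(\sigma_0^2/\sigma^2)(1+q/p)\beta_i$. Again $\mathbb E(\ell+\ell')\le K\beta$, and (14) applies. ∎

### A.4 Proof of Theorem 4.2

Assume $T<\infty$. Fix a content $c$, an output coordinate $k$ and a threshold $\tau\in(0,1)$. Put $w=P_c(g_k>\tau)$ and $u=w(1-w)$. Let $\delta$ be the conditional probability that exactly one of $g_k(x)$ and $g'_k(\tilde x)$ exceeds $\tau$.

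If $u>0$, let $P$ and $P'$ be $P_c$ conditioned on $g_k\le\tau$ and on $g_k>\tau$. Then

$$(1-w)D(P\|Q_c)+wD(P'\|Q_c)=T_c+H(w),$$

where $H(w)$ is the binary entropy. Thresholding $g'_k(\tilde x)$ is a randomised test based on $y$. Lemma A.2(a) therefore gives

$$\delta\ge u\,O(P,P')\ge\tfrac u2\exp\{-K(T_c+H(w))/u\}.$$

The inequality $z\log(1/z)\le1-z$ implies $H(w)\le u(2+\log(1/u))$. Hence

$$KT_c\ge u\log\frac u{2\delta}+Ku\log u-2Ku.\tag{15}$$

This also holds when $u=0$, and the right side is jointly convex in $(u,\delta)$.

Average over $c$ and over uniform $k$ and $\tau$, and denote averages by bars. Since $g_k=\int_0^1\mathbf 1\{g_k>\tau\}\,d\tau$, convexity of the variance gives $v\le\bar u$. Also,

$$\bar\delta=\tfrac1m\sum_k\mathbb E|g_k(x)-g'_k(\tilde x)|\le\sqrt\varepsilon .$$

Jensen's inequality applied to (15) yields

$$2\sqrt\varepsilon\ge\bar u^{1+K}\exp\{-K(2+T/\bar u)\}.$$

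The right side is increasing in $\bar u$, which proves (3). Taking logarithms in (3),

$$v\log\frac1{4\varepsilon}\le2KT+4Kv+2(1+K)\,v\log\frac1v .$$

Now $v\le1/4$ and $v\log(1/v)\le0.35$ give (4). ∎

### A.5 Proof of Theorem 4.3

Write $\Lambda=\log(1/\varepsilon)$. The claims in (7) were proved in A.2.

**Step 1: the upper bound.** Put $\gamma=\Lambda^{-2}$ and fix $c,k,\tau$ as in A.4. Let $w_0,w_1,w_2$ be the probabilities under $P_c$ of

$$\{g_k\le\tau\},\qquad\{g_k>\tau+\gamma\},\qquad\{\tau<g_k\le\tau+\gamma\}.$$

Put $u=w_0w_1$ and $h=H(w_0,w_1,w_2)$. Let $\delta$ be the conditional probability that $|g_k(x)-g'_k(\tilde x)|\ge\gamma/2$.

If $u>0$, apply Lemma A.2(b) to $P_c$ conditioned on the first two events, with $w=w_1/(w_0+w_1)$. The divergences of the three conditional laws from $Q_c$ have weighted sum $T_c+h$, so $\beta\le(T_c+h)/u$. Thresholding $g'_k$ at $\tau+\gamma/2$ shows that $\delta\ge u\,O(P,P')$. Therefore

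$$u\log(u/\delta)\le\kappa\,(T_c+h)+C\sqrt{u(T_c+h)},$$

which also holds when $u=0$. Averaging with Jensen's inequality and Cauchy–Schwarz gives

$$\bar u\log(1/\bar\delta)\le\kappa\,(T_0+\bar h)+C\sqrt{\bar u(T_0+\bar h)}+\bar u\log(1/\bar u).\tag{16}$$

By Markov's inequality, $\bar\delta\le4\varepsilon/\gamma^2$, so $\log(1/\bar\delta)\ge(1-o(1))\Lambda$. Since $h\le\log3$, the right side of (16) is bounded. Thus $\bar u=O(1/\Lambda)$.

We also have $\bar w_2\le\gamma$. The entropy $h$ is continuous on the simplex and vanishes wherever $u+w_2=0$. Hence $\bar h\to0$, uniformly over models and encoders. Substituting in (16) gives $\Lambda\bar u\le\kappa T_0+o(1)$. Finally,

$$v\le\overline{w_0(1-w_0)}\le\bar u+\gamma,$$

which proves the upper bound.

**Step 2: two modes of style.** Fix $t,\eta\in(0,1)$ and an integer $R\ge3$. Put $r=r(t)$, $N=\lceil\log(2/\varepsilon)/\psi(t)\rceil$ and $n=RN$. Choose smooth densities $\phi_0,\phi_1,\phi_*$ with disjoint compact supports in $(0,1)$. Call a variable *marked* if it lies in the support of $\phi_1$, and let $J$ be the number of marks. The augmentation independently redraws each variable from $\phi_*$ with probability $p$.

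Under $Q$, let the variables be independent, each drawn from $\phi_1$ with probability $(N+N^{2/3})/n$ and from $\phi_0$ otherwise. Define

$$P=Q(\cdot\mid J\ge N),\qquad P'=Q(\cdot\mid J\le tN).$$

Chebyshev's inequality gives $D(P\|Q)=-\log Q(J\ge N)\to0$. The binomial large-deviation estimate gives

$$\Delta:=D(P'\|Q)=N\big(R\,d(t/R\,\|\,1/R)+o(1)\big).$$

Let $c$ be uniform on $(0,1)^m$ and let $f$ be the identity. Choose a bounded smooth density $\chi$ on the cube, concentrated near its corners, such that

$$\chi(\mathbf 1-c)=\chi(c),\qquad\int\chi(c)\,\|\mathbf 1-2c\|^2\,dc\ge(1-\eta)m.$$

Set $w(c)=(1-\eta)T_0\,\chi(c)/\Delta$, which tends to zero uniformly, and let

$$P_c=(1-w(c))P+w(c)P'.$$

The product of the marginals minimises $D(P_c\|\cdot)$ among product laws. By convexity, for small $\varepsilon$,

$$T\le D(P\|Q)+(1-\eta)T_0<T_0.$$

**Step 3: the encoder.** The products of the three supports form finitely many disjoint compact sets. Choose a smooth $\omega:\mathbb R^n\to[0,1]$ with the following values on them. If no variable lies in the support of $\phi_*$, then $\omega=\mathbf 1\{J\le tN\}$. Otherwise $\omega=\mathbf 1\{J\le rN\}$. By Sard's theorem, after composing with an increasing diffeomorphism of $[0,1]$, we may assume that $1/2$ is a regular value of $\omega$. Define

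$$g(c,s)=c+\omega(s)(\mathbf 1-2c).$$

This equals $c$ in mode $P$ and $\mathbf 1-c$ in mode $P'$. By the symmetry of $\chi$, it is exactly uniform on the cube. Its leakage is

$$v(g)=\tfrac1m\,\mathbb E\big[w(c)(1-w(c))\|\mathbf 1-2c\|^2\big]\ge(1-o(1))(1-\eta)^2\,T_0/\Delta.\tag{17}$$

If no variable is changed, the two outputs agree. Otherwise, they can differ only if the number $\tilde J\sim\mathrm{Bin}(J,q)$ of surviving marks falls on the wrong side of $rN$. Since $qt\le r\le q$, Chernoff's bound gives

$$P(\tilde J\le rN)\le e^{-Nd(r\|q)},\qquad P'(\tilde J>rN)\le e^{-Nt\,d(r/t\|q)}.$$

The second probability is zero if $r=t$. By (9), both are at most $e^{-N\psi(t)}\le\varepsilon/2$. Thus $\mathcal L(g)\le m\varepsilon/2$.

**Step 4: making the model regular.** With $N$ fixed, mix each $P_c$, and also $\phi_*$, with the uniform density on its domain, using weight $\zeta>0$. The model is now regular and still satisfies Assumption 3.4. All densities are bounded on bounded domains and converge uniformly as $\zeta\to0$. So $T$, $v(g)$ and the alignment loss converge to their previous values.

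For fixed $s$ and uniform $c$, the output is uniform on a cube of side $|1-2\omega(s)|$. Convexity of relative entropy therefore gives

$$0\le-H(g(x))\le\zeta m\int_{(0,1)^n}\log\frac1{|1-2\omega(s)|}\,ds.$$

The integral is finite because $1/2$ is a regular value. For small enough $\zeta$, we thus have $T\le T_0$, $\mathcal L(g)\le m\varepsilon$ and the lower bound in (17). In particular $\varepsilon(g,g)\le\varepsilon$.

It follows that, even for the restricted supremum,

$$\liminf_{\varepsilon\to0}\Lambda\,\Omega(\varepsilon)\ge\frac{(1-\eta)^2\,T_0\,\psi(t)}{R\,d(t/R\,\|\,1/R)}.$$

The denominator tends to $\Phi(t)$ as $R\to\infty$. Let $\eta\to0$ and take the supremum over $t$. ∎

### A.6 Proof of Corollary 4.4

Let $\varepsilon_2=\frac1m\mathbb E\|g(\tilde x)-g(\tilde x')\|^2$ and $\bar g(x)=\mathbb E[g(\tilde x)\mid x]$. Conditional independence of the views gives $\varepsilon(\bar g,g)=\varepsilon_2/2$. By the law of total variance, the leakage of $g(\tilde x)$ is $v(\bar g)+\varepsilon_2/2$. If $\varepsilon_2=0$, then $g(\tilde x)=\bar g(x)$ almost surely. Applying the theorems to the pair $(\bar g,g)$ proves both upper bounds.

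Conversely, the triangle inequality gives $\varepsilon_2\le4\,\varepsilon(g,g)$, and the variance leakages of $g(x)$ and $g(\tilde x)$ differ by $O(\sqrt{\varepsilon(g,g)})$. In the example of A.1, the two outputs agree almost surely. The examples of A.1 and A.5 therefore attain the same constants. ∎
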